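# Gapless error bounds for randomized low-rank approximation: A short proof by soft thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp and Webber bounded the mean-square spectral-norm error of randomized subspace iteration, randomized block Krylov iteration, and their Nyström variants, with explicit constants and no assumption on singular value gaps. This paper gives a short, self-contained proof of all four bounds with the same constants. The proof estimates the distance from each leading singular vector to the search space, and it adds up these estimates with soft-thresholded weights. A different choice of weights yields the gapped bounds and the bounds for the randomized SVD.

## 1. Motivation

Randomized iterative methods approximate a large matrix by multiplying it several times with a block of Gaussian vectors. They are most valuable when the singular values decay slowly, so their analysis should not rely on a spectral gap.

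The main theorem of Tropp and Webber [9, Thm. 9.1] supplies such an analysis. After $m$ multiplications, the logarithm of the relative error is $\mathcal O(m^{-1})$ for subspace iteration and $\mathcal O(m^{-2})$ for block Krylov iteration, and every constant is explicit.

Their proof has two stages. The first bounds the error of the randomized SVD for a polynomial in the input matrix. The second transfers that bound back to the input matrix through a Jensen inequality for random projectors. This paper takes up a natural question:

> Can we reach the same constants without analyzing the approximation of a second matrix?

We can. The only matrix inequalities required are the triangle inequality and the fact that projectors are contractions. The only distributional formula required is the mean of an inverse chi-squared variable.

## 2. Error bounds from distances: Overview

This section defines the methods and describes the idea of the proof.

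### 2.1. Matrix approximations

Let $A\in\mathbb R^{L\times N}$, and let $\Omega\in\mathbb R^{N\times k}$ be Gaussian. Alternating products with $A$ and $A^*$ give the blocks
$$M_1=A\Omega,\qquad M_2=A^*M_1,\qquad M_3=AM_2,\qquad\dots$$
With $m\ge2$ multiplications, randomized subspace iteration (RSI) and randomized block Krylov iteration (RBKI) return $\hat A=\Pi_MA$ for even $m$ and $\hat A=A\Pi_M$ for odd $m$, where
$$M=M_{m-1}\quad(\mathrm{RSI}),\qquad M=[\,M_{m-1}\ \ M_{m-3}\ \cdots\,]\quad(\mathrm{RBKI}).$$
The last list ends at $M_1$ or $M_2$. The randomized SVD (RSVD) is the case $m=2$ of either method.

For a positive-semidefinite (psd) matrix $A$, the Nyström variants return $\hat A=A^{1/2}\Pi_{A^{1/2}M}A^{1/2}$, where
$$M=A^{m-1}\Omega\quad(\mathrm{NysSI}),\qquad M=[\,\Omega\ \ A\Omega\ \cdots\ A^{m-1}\Omega\,]\quad(\mathrm{NysBKI}).$$
All statements about these two methods assume that $A$ is psd.

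### 2.2. Theoretical analysis

Write $d_i$ for the distance from the $i$th singular vector to the search space. For every threshold $\tau\ge0$, the triangle inequality gives
$$\|A-\hat A\|^2\le\tau+\sum_i(\sigma_i^2-\tau)_+\,d_i^2 .$$
The right-hand side is linear in the random variables $d_i^2$, so we can take expectations term by term. We bound each $\mathbb E\,d_i^2$ by exhibiting one vector in the search space. What remains is to choose the number $\tau$.

### 2.3. Plan for the paper

Section 3 reviews earlier arguments. Section 4 proves the main theorem and its gapped companion. Section 5 treats RSVD by the same method, and section 6 concludes. Appendix A explains the restrictions on the parameters.

### 2.4. Notation

All matrices are real, and a *Gaussian* matrix has independent standard normal entries. We write $A^*$ for the transpose, $\Pi_M$ for the orthogonal projector onto $\operatorname{range}(M)$, and $e_i$ for a coordinate vector. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $\lfloor A\rfloor_r$ is an $r$-truncated SVD. The Schatten $p$-norm is $\|\cdot\|_p$, with special cases $\|\cdot\|_{\rm F}$ for $p=2$ and $\|\cdot\|$ for $p=\infty$. Vectors carry the Euclidean norm, and $x_+=\max\{x,0\}$.

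## 3. History

This section identifies the sources of our ideas and the steps that the new proof removes.

### 3.1. Analysis through a filtered matrix

Halko, Martinsson, and Tropp [6, Thm. 9.1, Prop. 8.6] analyzed RSI by applying a structural bound for RSVD to a power of the input matrix. Musco and Musco [7] established the gapless $\mathcal O(m^{-2})$ rate for RBKI, and Tropp and Webber [9] obtained the explicit bounds considered here.

The first stage in [9] uses parallel sums of psd matrices and the mean of an inverse Wishart matrix. The second stage uses an auxiliary rank-$r$ projector and two applications of Jensen's inequality, one of them along a random eigenvector. It also needs tangent lines that stay below a function built from a Chebyshev polynomial, even on the interval where that polynomial oscillates.

The structural argument of Boutsidis, Drineas, and Magdon-Ismail [2] offers a shortcut for the first stage, but it leaves the second in place. Chenakkod and Dereziński [3] present a short proof of an RSVD bound up to constant factors, and they too pass to power iteration through Jensen's inequality. Epperly and Webber [5] sharpen the Frobenius-norm bound for RSVD. For gapless Krylov bounds, the recent survey [4] refers to [9], and we know of no other proof with the same constants.

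### 3.2. Individual vectors and thresholds

Our argument draws on three earlier ideas.

1. Saad [8] analyzed block Lanczos by combining the starting vectors so that just one leading eigenvector survives. Lemma 4.4 is this construction for a Gaussian block.
2. Wang, Zhang, and Zhang [10, proof of Thm. 5.1] bound the squared error by a threshold plus the residual norm of a filtered matrix. This is the closest precedent we know for Lemma 4.3. Their argument goes on to use a structural matrix bound, and it gives an iteration count with an additional $\log(1/\varepsilon)$ term.
3. The filters, their growth estimates, and the use of a tangent line come from [9].

The contribution is to combine soft thresholding with distances to individual vectors, and to pick the threshold so that the constants of [9] are retained. No structural bound, auxiliary projector, or Jensen lemma is needed. On the oscillatory interval, we need only $|T_q|\le1$ and the location of the roots.

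## 4. Analysis of subspace iteration and Krylov algorithms

The main result is the following theorem of Tropp and Webber [9, Thm. 9.1]. Its proof is completed in section 4.5.

**Theorem 4.1 (Gapless error bounds).** *Let $r\ge1$ satisfy $\sigma_{r+1}>0$, let $k\ge r+2$, and define*
$$S=\frac{r}{k-r-1}\sum_{j>r}\frac{\sigma_j^2}{\sigma_{r+1}^2}.$$
*For $m\ge2$ multiplications ($m\ge3$ for RBKI),*
$$
\log\frac{\mathbb E\|A-\hat A\|^2}{\sigma_{r+1}^2}\le
\begin{cases}
\dfrac{\log(1+S)}{m-1} & (\mathrm{RSI}),\\[2ex]
\dfrac{[\log(4+4S)]^2}{4(m-2)^2} & (\mathrm{RBKI}),\\[2ex]
\dfrac{\log(1+S)}{m-1/2} & (\mathrm{NysSI}),\\[2ex]
\dfrac{[\log(4+4S)]^2}{8(m-3/2)^2} & (\mathrm{NysBKI}).
\end{cases}
$$

The range of $m$ is left implicit in [9]. For smaller $m$, each statement is either undefined or false; see Appendix A.

The same lemmas give the gapped bounds of [9, Thm. 9.2] for $p\ge2$, with the numerator $s-1$ reduced to $r$.

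**Theorem 4.2 (Gapped error bounds).** *Let $1\le r<s<k$ with $\sigma_r>0$, and put $\gamma=(\sigma_r-\sigma_s)/(\sigma_r+\sigma_s)$. For $m\ge2$ and $2\le p\le\infty$,*
$$\mathbb E\|A-\hat A\|_p^2\le\|A-\lfloor A\rfloor_r\|_p^2+\rho\cdot\frac{r}{k-s}\,\|A-\lfloor A\rfloor_{s-1}\|_{\rm F}^2,$$
*where*
$$
\rho=\begin{cases}
\mathrm e^{-4(m-2)\gamma} & (\mathrm{RSI}),\\
4\,\mathrm e^{-4(m-2)\sqrt\gamma} & (\mathrm{RBKI}),\\
\mathrm e^{-4(m-3/2)\gamma} & (\mathrm{NysSI}),\\
4\,\mathrm e^{-4(m-3/2)\sqrt{2\gamma}} & (\mathrm{NysBKI}).
\end{cases}
$$

We first change coordinates (section 4.1). We then prove three short lemmas (sections 4.2–4.4) and combine them (sections 4.5 and 4.6).

### 4.1. Diagonal reduction

This step is standard. Take a compact SVD $A=U\Sigma V^*$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and $n=\operatorname{rank}A$. In the psd case, take $V=U$. The matrix $G=V^*\Omega\in\mathbb R^{n\times k}$ is Gaussian.

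We have $M_j=U\Sigma^jG$ for odd $j$ and $M_j=V\Sigma^jG$ for even $j$. In the psd case, $A^{1/2}A^j\Omega=U\Sigma^{j+1/2}G$. In singular-vector coordinates, each method therefore projects onto the search space
$$\mathcal K=\sum_{j\in J}\operatorname{range}(\Sigma^jG)\subseteq\mathbb R^n,$$
with the exponents $J$ listed below. The last two columns are used in section 4.4, and $T_q$ is the Chebyshev polynomial of the first kind.

| Method | Exponents $J$ | Filter $\phi(y)$ | Growth $b(\ell)$ |
|---|---|---|---|
| RSI | $m-1$ | $y^{m-2}$ | $\mathrm e^{(m-2)\ell}$ |
| RBKI | $m-1,m-3,\dots$ (positive) | $T_{m-2}(y)$ | $\frac14\mathrm e^{2(m-2)\sqrt\ell}$ |
| NysSI | $m-\frac12$ | $y^{m-3/2}$ | $\mathrm e^{(m-3/2)\ell}$ |
| NysBKI | $m-\frac12,m-\frac32,\dots,\frac12$ | $T_{2m-3}(\sqrt y)$ | $\frac14\mathrm e^{(2m-3)\sqrt{2\ell}}$ |

Let $R$ be the orthogonal projector onto $\mathcal K^\perp$, and set
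$$d_i=\|Re_i\|=\operatorname{dist}(e_i,\mathcal K).$$
For RSI and RBKI, the residual $A-\hat A$ is $UR\Sigma V^*$ or $U\Sigma RV^*$. For the Nyström methods it is $U\Sigma^{1/2}R\Sigma^{1/2}U^*$, which has the same nonzero eigenvalues as $R\Sigma R$. In every case,
$$\|A-\hat A\|_p\le\|R\Sigma\|_p.\tag{4.1}$$
Multiplying $A$ by a positive number does the same to $\hat A$, so we may normalize any nonzero singular value to one.

### 4.2. Deterministic analysis by splitting

The first lemma lets us remove any amount $c_i$ from $\sigma_i^2$ at a cost of $c_id_i^2$.

**Lemma 4.3 (Splitting).** *For $C=\operatorname{diag}(c_1,\dots,c_n)$ with $c_i\ge0$, and for $2\le p\le\infty$,*
$$\|A-\hat A\|_p^2\le\|\Sigma^2-C\|_{p/2}+\sum_ic_id_i^2 .$$

*Proof.* By (4.1), the left-hand side is at most $\|R\Sigma^2R\|_{p/2}$. Apply the triangle inequality to
$$R\Sigma^2R=R(\Sigma^2-C)R+\sum_ic_i\,(Re_i)(Re_i)^*,$$
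and use $\|R\|\le1$. ∎

### 4.3. Distance to the search space

The second lemma contains all the probability needed for Theorems 4.1 and 4.2.

**Lemma 4.4 (One vector at a time).** *Let $1\le r<n$ and $k\ge r+2$. Suppose that $\operatorname{range}(\Sigma\phi(\Sigma)G)\subseteq\mathcal K$ and that $|\phi(\sigma_j)|\le1$ for $j>r$. Then*
$$\sigma_i^2\phi(\sigma_i)^2\;\mathbb E\,d_i^2\le\frac1{k-r-1}\sum_{j>r}\sigma_j^2\qquad\text{for } i\le r.$$

*Proof.* Let $g_1,\dots,g_n\in\mathbb R^k$ be the rows of $G$. For $i\le r$, let $h_i$ be the component of $g_i$ orthogonal to the other $r-1$ vectors among $g_1,\dots,g_r$. Conditioning on those vectors shows that $\|h_i\|^2\sim\chi^2_{k-r+1}$.

Put $z_i=h_i/\|h_i\|^2$, so that $\langle g_j,z_i\rangle=\delta_{ij}$ for $j\le r$. The space $\mathcal K$ contains the vector
$$\Sigma\phi(\Sigma)Gz_i=\sigma_i\phi(\sigma_i)\,e_i+\sum_{j>r}\sigma_j\phi(\sigma_j)\langle g_j,z_i\rangle\,e_j .$$
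The distance from $\sigma_i\phi(\sigma_i)e_i$ to $\mathcal K$ is at most the norm of the last sum. Hence
$$\sigma_i^2\phi(\sigma_i)^2\,d_i^2\le\sum_{j>r}\sigma_j^2\langle g_j,z_i\rangle^2.\tag{4.2}$$
For $j>r$, the row $g_j$ is independent of $z_i$, so
$$\mathbb E\langle g_j,z_i\rangle^2=\mathbb E\|z_i\|^2=\mathbb E\frac1{\chi^2_{k-r+1}}=\frac1{k-r-1}.\qquad∎$$

### 4.4. Filters

We use these textbook facts about Chebyshev polynomials [1, Ch. 22]. The polynomial $T_q$ has degree $q$ and the parity of $q$, and it satisfies $T_q(\cos\theta)=\cos q\theta$ and $T_q(\cosh\theta)=\cosh q\theta$. In particular, all its roots lie in $(-1,1)$.

**Lemma 4.5 (Filters).** *Each row of the table has the following properties.*

1. *The range of $\Sigma\phi(\Sigma)G$ lies in $\mathcal K$, and $|\phi|\le1$ on $[0,1]$.*
2. *The function $f(x)=x\,\phi(\sqrt x)^2$ is convex on $[1,\infty)$, with $f(1)=1$ and $f'\ge1$.*
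3. *For $\ell\ge0$, we have $\phi(\mathrm e^{\ell/2})^2\ge b(\ell)$.*

*Proof.* (1) By degree and parity, $y\phi(y)$ is a linear combination of the powers $y^j$ with $j\in J$. The bound on $[0,1]$ is immediate.

(2) In each row, $P=\phi^2$ is a polynomial with $P(1)=1$ whose roots are real and less than one. (For NysBKI, the roots are the squares of the roots of $T_{2m-3}$.) Thus $P$ is a possibly empty product of factors $(y-a)/(1-a)$ with $a<1$. It follows that $P\ge1$ and $P'\ge0$ on $[1,\infty)$, and that both are nondecreasing there. Now use
$$f'(y^2)=P(y)+\tfrac12yP'(y).$$

(3) Equality holds for the powers. For $y=\cosh\theta$ with $\theta\ge0$, the inequality $\cosh\theta\le\mathrm e^{\theta^2/2}$ gives
$$T_q(y)^2\ge\tfrac14\mathrm e^{2q\theta}\ge\tfrac14\mathrm e^{2q\sqrt{2\log y}}.$$
Take $y=\mathrm e^{\ell/2}$ for RBKI and $y=\mathrm e^{\ell/4}$ for NysBKI. ∎

### 4.5. Gapless error bounds

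For the main theorem, we remove only the part of each $\sigma_i^2$ that exceeds a threshold.

*Proof of Theorem 4.1.* Normalize $\sigma_{r+1}=1$. Lemmas 4.4 and 4.5(1) give
$$f(\sigma_i^2)\,\mathbb E\,d_i^2\le S/r\qquad\text{for } i\le r.$$
Define $\lambda>1$ by $f(\lambda)=1+S$, and set $\tau=\lambda-S/f'(\lambda)$. By Lemma 4.5(2), the function $f$ lies above its tangent at $\lambda$:
$$f(x)\ge1+f'(\lambda)(x-\tau)\qquad\text{for } x\ge1.$$
Taking $x=1$ shows that $\tau\ge1$. Hence the weights $c_i=(\sigma_i^2-\tau)_+$ vanish for $i>r$. Taking $x=\sigma_i^2$ shows that $c_i\le f(\sigma_i^2)/f'(\lambda)$ for $i\le r$. Lemma 4.3 with $p=\infty$ now yields
$$\mathbb E\|A-\hat A\|^2\le\tau+\sum_{i\le r}c_i\,\mathbb E\,d_i^2\le\tau+\frac S{f'(\lambda)}=\lambda .$$

It remains to bound $\ell=\log\lambda$. Lemma 4.5(3) gives $\mathrm e^\ell\,b(\ell)\le f(\lambda)=1+S$. For RSI and NysSI, respectively, this says
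$$(m-1)\ell\le\log(1+S),\qquad(m-\tfrac12)\ell\le\log(1+S).$$
For RBKI and NysBKI, we drop the factor $\mathrm e^\ell\ge1$ to get
$$2(m-2)\sqrt\ell\le\log(4+4S),\qquad(2m-3)\sqrt{2\ell}\le\log(4+4S).$$
Solving for $\ell$ gives the four bounds. ∎

### 4.6. Gapped error bounds

For the gapped bounds, we remove the leading singular values entirely. With $c_i=\sigma_i^2$ for $i\le r$ and $c_i=0$ otherwise, Lemma 4.3 reads
$$\|A-\hat A\|_p^2\le\|A-\lfloor A\rfloor_r\|_p^2+\sum_{i\le r}\sigma_i^2d_i^2.\tag{4.3}$$

*Proof of Theorem 4.2.* If $\sigma_s=0$, then $n<k$, so $\mathcal K=\mathbb R^n$ almost surely and the error vanishes. Otherwise, normalize $\sigma_s=1$. For $i\le r$,
$$\log\sigma_i^2\ge2\log\frac{1+\gamma}{1-\gamma}\ge4\gamma .$$
Since $b$ is nondecreasing, Lemma 4.5(3) gives $\phi(\sigma_i)^2\ge b(4\gamma)=1/\rho$. Lemma 4.4, with $s-1$ in place of $r$, then gives
$$\sigma_i^2\,\mathbb E\,d_i^2\le\frac\rho{k-s}\sum_{j\ge s}\sigma_j^2 .$$
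Insert this estimate into the expectation of (4.3). ∎

## 5. Analysis of RSVD

Nothing above depends on an error bound for RSVD. In fact, the same two inequalities (4.2) and (4.3) recover all of [9, Thm. 8.1].

**Theorem 5.1 (RSVD error).** *Let $1\le r\le k$ and $2\le p\le\infty$. For $u,t>0$, the RSVD approximation obeys*
$$\|A-\hat A\|_p^2\le\|A-\lfloor A\rfloor_r\|_p^2+\frac{utr}{k-r+1}\|A-\lfloor A\rfloor_r\|_{\rm F}^2$$
*outside an event of probability at most $\mathrm e^{-(u-2)/4}+\sqrt{\pi r}\,(t/\mathrm e)^{-(k-r+1)/2}$. When $k\ge r+2$, it also obeys*
$$\mathbb E\|A-\hat A\|_p^2\le\|A-\lfloor A\rfloor_r\|_p^2+\frac r{k-r-1}\|A-\lfloor A\rfloor_r\|_{\rm F}^2 .$$

The estimate for $Z$ below adapts the proof of [9, Lem. B.2], with a minimum in place of a parallel sum. The estimate for $W$ replaces Gaussian concentration by one exponential moment.

*Proof.* If $n\le r$, the error vanishes almost surely, so assume $n>r$. The expectation bound is Theorem 4.2 for RSI with $m=2$ and $s=r+1$.

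The derivation of (4.2) needs only $k\ge r$. Use it with $\phi=1$, and put $\nu=k-r+1$ and $Z=\sum_{i\le r}\|z_i\|^2$. The last term of (4.3) is at most
$$\sum_{i\le r}\sum_{j>r}\sigma_j^2\langle g_j,z_i\rangle^2=WZ\,\|A-\lfloor A\rfloor_r\|_{\rm F}^2,$$
where the equality defines $W$. It suffices to bound the probabilities of $W>u$ and $Z>tr/\nu$.

Given $g_1,\dots,g_r$, the variable $W$ is a convex combination of $\chi^2_1$ variables. Convexity gives $\mathbb E\,\mathrm e^{W/4}\le\mathbb E\,\mathrm e^{\chi_1^2/4}=\sqrt2$, so
$$\mathbb P\{W>u\}\le\sqrt2\,\mathrm e^{-u/4}\le\mathrm e^{-(u-2)/4}.$$

Next, drop the exponential factor from the chi-squared density and use Stirling's bound $\Gamma(x+1)\ge\sqrt{2\pi x}\,(x/\mathrm e)^x$ for $x>0$ [1, 6.1.38]. The result is
$$\mathbb P\{\chi_\nu^2<a\}\le\frac{(a/2)^{\nu/2}}{\Gamma(\nu/2+1)}\le\frac{(\mathrm ea/\nu)^{\nu/2}}{\sqrt{\pi\nu}}.$$
Since $\|z_i\|^{-2}\sim\chi^2_\nu$, the variables $X_i=(\nu\|z_i\|^2/t)^\nu$ satisfy
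$$\mathbb P\{X_i>x\}\le(\pi\nu x)^{-1/2}(\mathrm e/t)^{\nu/2}.$$
If $Z>tr/\nu$, the average of the $X_i$ exceeds one by convexity, and therefore $\sum_{i\le r}\min\{1,X_i/r\}\ge1$. Markov's inequality gives
$$\mathbb P\{Z>tr/\nu\}\le\sum_{i\le r}\int_0^1\mathbb P\{X_i>rx\}\,dx\le2\sqrt{\frac r{\pi\nu}}\Bigl(\frac{\mathrm e}t\Bigr)^{\nu/2}\le\sqrt{\pi r}\Bigl(\frac{\mathrm e}t\Bigr)^{\nu/2}.\qquad∎$$

## 6. Conclusion

The gapless and gapped bounds follow from one estimate for the distance between a singular vector and the search space. They differ in the weights attached to these distances. Soft thresholding of the squared singular values gives the gapless bounds with the constants of Tropp and Webber. Removing the leading singular values entirely gives the gapped bounds and the bounds for RSVD.

## Appendix A. Restrictions on the parameters

This appendix is not used in the proofs. Below, $\omega^*$ is the first row of $\Omega$.

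### A.1. The number of multiplications

RSI and RBKI produce no approximation when $m=1$, and the RBKI bound has a zero denominator when $m=2$. Both Nyström methods are defined when $m=1$, but their gapless bounds fail there.

Take $A=\operatorname{diag}(5,1,D^{-1/2}I_D)$ with $r=1$ and $k=3$, so that $S=2$. The two formulas would bound $\mathbb E\|A-\hat A\|^2$ by $9$ and by $\exp(\frac12(\log12)^2)<22$.

As $D\to\infty$, the law of large numbers shows that the smallest eigenvalue of $\Omega^*A\Omega$ tends to infinity. Hence
$$\hat A_{11}=25\,\omega^*(\Omega^*A\Omega)^{-1}\omega\to0$$
in probability. Fatou's lemma gives $\liminf\mathbb E\|A-\hat A\|^2\ge25$.

### A.2. The Schatten exponent

In the June 2023 version of [9], the gapped Nyström bounds are also stated for $1\le p<2$, although the lemma used to prove them assumes $p\ge2$. We do not claim that range, and the statement cannot hold throughout it.

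Consider NysSI with fixed $m$, and take $A=\operatorname{diag}(4,I_D)$, $r=1$, $s=2$, $k=3$, and $p=1$. The stated bound is at most $D^2+D$. With $Q=\Pi_{A^{m-1/2}\Omega}$,
$$\|A-\hat A\|_1=\operatorname{tr}A-\operatorname{tr}(QA)=D+1-3\|Qe_1\|^2 .$$
The bounded variable $\|Qe_1\|^2=4^{2m-1}\omega^*(\Omega^*A^{2m-1}\Omega)^{-1}\omega$ tends to zero in probability. Therefore $\mathbb E\|A-\hat A\|_1^2\ge D^2+(2-o(1))D$, which exceeds the bound for large $D$.
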